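# Optimal Simulation Budget Allocation in the Many-Design Limit under an Unknown Power-Law Performance Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinal optimization draws many designs from a large space and looks for the best one with a limited simulation budget. We study the highest probability of correct selection that sequential allocation can achieve as the number $k$ of designs grows. The means are independent draws from an unknown bounded distribution whose density behaves regularly like $y^{\beta-1}$ at its best end. Outputs are normal, with unknown i.i.d. variances that are independent of the means, bounded away from zero, and bounded above by a known constant. We construct one procedure that knows neither distribution. For $\beta\ge2$, its probability of correct selection differs by $o(1)$, uniformly in the budget, from that of the Bayes-optimal procedure that knows both. For $\beta<2$, it comes within any prescribed $\varepsilon$ of the best guarantee available when both are known except for the exact position of the best end. The optimal probability converges to a limit curve on the budget scale $k^{2/\beta}$, $k\ln k\ln\ln k$ or $k$, according as $\beta<2$, $\beta=2$ or $\beta>2$. The speedup over the static OCBA ratios is unbounded, even when those ratios are computed from the true parameters.

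**Keywords:** ordinal optimization, computing budget allocation, ranking and selection, empirical Bayes

## 1. Introduction

A design space that can be explored only by simulation is usually too large to enumerate. Ordinal optimization therefore samples many designs from it and compares them using short runs (Ho et al., 1992). The difficulty of the comparison depends on how performance is distributed over the space. This distribution is described by the ordered performance curve (Lau and Ho, 1997), which the analyst does not know.

Chen et al. (2000) ask how a fixed number of replications should be divided so as to maximize the probability of correct selection, $P\{CS\}$. Their optimal computing budget allocation (OCBA) rule solves a static approximation to this problem. Their experiments vary the shape of the curve and the number of designs, and the advantage over equal allocation grows with the number of designs. Two questions follow. What is the most that any sequential procedure can achieve with many designs? Can a single procedure achieve it without being told the curve?

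For a fixed number of designs and a growing budget, the known answers are largely negative. Sequential OCBA with a fixed first stage does not converge exponentially (Wu and Zhou, 2018). With unknown normal variances, neither does any consistent procedure that tracks the rate-optimal ratios (Li and Wan, 2026). With three or more designs, no procedure attains the best static error exponent at every configuration (Degenne, 2023; Goldberger, 2026). An exactly optimal procedure can be defined by dynamic programming (Peng et al., 2018), but it requires the prior.

The closest positive results identify orders of magnitude. Hong et al. (2022) and Li et al. (2023) keep $P\{CS\}$ away from zero with a budget linear in $k$, when the best design is separated from the rest. Carpentier and Valko (2015) obtain simple-regret rates, up to constant or logarithmic factors, for a reservoir of arms with a power-law tail, and find a change at $\beta=2$. Three phases also occur in Bayesian fixed-confidence identification (arXiv:2612.24843). The gap-entropy theory determines fixed-confidence complexity up to constants (Chen et al., 2017; Aronow et al., 2026), and the three budget scales below are the ones its formula suggests. A constant factor in the budget can change $P\{CS\}$ substantially, however, so these results do not determine the optimal probability.

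Here we determine its limit. We assume randomly drawn designs, a power-law curve with index $\beta$, and normal outputs whose bounded variances are independent of the means. We show that:

i) for $\beta\ge2$, one procedure with no prior asymptotically matches the fully informed dynamic program at every budget;

ii) for $\beta<2$, the same procedure comes within $\varepsilon$ of a local minimax benchmark;

iii) the speedup over equal allocation has order $k$, $k/(\ln k\ln\ln k)$ or $k^{2/\beta}$, according as $\beta<2$, $\beta=2$ or $\beta>2$.

Learning a prior from parallel problems is the empirical Bayes idea of Robbins (1956). Screening sequences one at a time is familiar from quickest search (Lai et al., 2011), and our screens are relatives of tests of power one (Robbins, 1970; Lerche, 1986).

Section 2 gives the model. Section 3 derives the bounds and the procedure, Section 4 makes the comparisons, and Section 5 concludes.

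## 2. Problem Statement

Design $i=1,\dots,k$ has mean $J_i=J_*+\Delta_i$ and standard deviation $\sigma_i$. We call $\Delta_i$ its *gap*. Given these parameters, all replications are independent, with law $N(J_i,\sigma_i^2)$ for design $i$. The best design has the smallest mean. We assume the following.

**(A1)** The gaps are i.i.d. with law $F$. The $\sigma_i$ are i.i.d. with law $G$ on $[\sigma_0,1]$, where $\sigma_0>0$. The two families are independent.

**(A2)** $F$ has a density $f$ with bounded support in $[0,\infty)$. The density is continuously differentiable on some interval $(0,y_0)$, and for some $C,\beta>0$,
$$f(y)\sim C\beta y^{\beta-1},\qquad f'(y)=O(y^{\beta-2})\qquad(y\downarrow0).$$

Every beta distribution satisfies (A2). The uniform distribution, which is the neutral curve of ordinal optimization, has $\beta=1$. The bound $\sigma_i\le1$ is known to the analyst, while $J_*$, $F$, $G$ and the individual parameters are not.

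A *procedure* takes at most $T$ replications, adaptively and possibly with randomization, and then selects a design. It gives $N_i$ replications to design $i$. The probability $P\{CS\}$ is taken over both the draw of the designs and the simulation. Our first benchmark is
$$P^*(k,T)=\sup P\{CS\},$$
where the supremum includes procedures that depend on $J_*$, $F$ and $G$. It is the value of the Bayesian dynamic program.

Define the spacing of the best designs and the budget scale by
$$a=a_k=(Ck)^{-1/\beta},\qquad T_k=\begin{cases}a_k^{-2},&\beta<2,\\ 2Ck\ln k\ln\ln k,&\beta=2,\\ k,&\beta>2.\end{cases}\tag{1}$$

For $\beta<2$, even noiseless observations of all the means cannot locate the endpoint to within $o(a)$ (Ibragimov and Has'minskii, 1981). In this case we use a local minimax benchmark. Fix $r>0$ so small that $f$ is positive and continuously differentiable on $(0,2r]$. Let $F_v$ have density proportional to $f(y-v)$ for $y\le r$ and to $f(y)$ for $y>r$. Thus $F_v$ slides the best end of $F$ by $v$. Put
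$$P^\sharp(k,T)=\sup\ \inf_{|v|\le a_k\ln k}P_{F_v}\{CS\}.$$
These procedures may depend on $J_*$, $F$ and $G$, but not on $v$.

All limits are as $k\to\infty$, and "w.h.p." means with probability tending to one. We use three standard facts.

**(F1)** The two smallest gaps, divided by $a$, converge in law to $\Gamma_1^{1/\beta}$ and $\Gamma_2^{1/\beta}$. Here $\Gamma_1,\Gamma_2$ are the first points of a unit-rate Poisson process.

**(F2)** With probability at least $1-1/K$, we have $\#\{i:\Delta_i\le y\}\le KkF(y)$ for all $y$ (Daniels, 1945). Also $F(y)=O(y^\beta)$ on $(0,\infty)$.

**(F3)** For $\sigma,\sigma'\ge\sigma_0/2$, the total variation distance between $n$ draws from $N(J,\sigma^2)$ and $n$ draws from $N(J',\sigma'^2)$ is $O(\sqrt n\,(|J-J'|+|\sigma-\sigma'|))$.

To prove statements uniformly in $T$, it suffices to treat sequences with $T/T_k\to c\in[0,\infty]$. When analyzing our procedure we assume $0<c\le\infty$. The case $c=0$ is handled in Section 3.6.

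## 3. An Asymptotically Optimal Allocation Procedure

### 3.1. A Bound for All Procedures

Let $Q_y$ be the law of the output sequence of a design with gap $y$ and $\sigma\sim G$, and let $Q_F=\int Q_y\,dF(y)$. A *screen* of length $n$ is a randomized stopping time $\tau\in\{0,\dots,n\}$ for one output sequence. The design *passes* if $\tau=n$. Define
$$V_n(c)=\sup\{Q_0(\tau=n):\ E_{Q_F}\tau\le c\}.\tag{2}$$
This is nondecreasing in $c$ and nonincreasing in $n$, and $V_n(c)\le c$. Applying a screen only with probability $\theta$ gives
$$V_n(\theta c)\ge\theta V_n(c),\qquad0\le\theta\le1.\tag{3}$$

**LEMMA 1** *Let $na^2\to0$.*

(a) *If a procedure always gives every design fewer than $n$ replications, then $P\{CS\}\to0$.*

(b) *If $n=o(T)$, then $P^*(k,T)\le V_n(T/k)+o(1)$.*

*Proof.* By relabeling at random, we may assume that the procedure treats the labels symmetrically. Condition on design 1 being best, with gap $x$. By (F1), it suffices to obtain bounds uniform in $x\le Ka$, for each fixed $K$.

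The other gaps are now i.i.d. from $F^x$, the law $F$ conditioned on $(x,\infty)$. Regard those designs as internal randomization, and feed the procedure an arbitrary output sequence for design 1. Then $\tau=\min(N_1,n)$ is a screen. Let $E$ be the event that design 1 is selected and $N_1<n$. The conditional probability of correct selection is at most $Q_x(\tau=n)+Q_x(E)$.

If the gap of design 1 is instead drawn from $F^x$, all $k$ designs are exchangeable. In that experiment $N_1$ has mean at most $T/k$, and $E$ has probability at most $1/k$. Choose $y$ with $a\ll y\ll n^{-1/2}$. Since $E$ involves only the first $n$ outputs, (F3) gives
$$1/k\ge(F(y)-F(x))\,\big(Q_x(E)-O(\sqrt n\,y)\big).$$
As $k(F(y)-F(x))\to\infty$, we get $Q_x(E)\to0$. This proves (a).

For (b), note that $E_{Q_F}\tau\le T/k+nF(x)=(1+o(1))T/k$. By (F3) and (3),
$$Q_x(\tau=n)\le Q_0(\tau=n)+o(1)\le V_n(T/k)+o(1).\qquad∎$$

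### 3.2. A Pilot Experiment and an Elimination Routine

Every step below uses new replications. Designs used in a pilot are discarded. There will be $o(k)$ of them, so w.h.p. they do not include the best design.

The *pilot* simulates $\lceil k^{1/2}\rceil$ designs $\lceil k^{1/4}\rceil$ times each. All its sample means and standard deviations are simultaneously accurate to $O_P(k^{-1/8}\sqrt{\ln k})$. Its smallest gap is $O_P(k^{-1/(2\beta)})$.

Let $\hat F(y)$ be the fraction of pilot means within $y$ of the smallest one. With $y_1=k^{-1/10}$ and $y_2=k^{-1/20}$, put
$$D=\frac{\hat F(y_1)}{y_1^2},\qquad \hat\beta=\frac{\ln(\hat F(y_2)/\hat F(y_1))}{\ln(y_2/y_1)},\qquad \hat a=y_1\big(k\hat F(y_1)\big)^{-1/\hat\beta}.$$

**LEMMA 2** *W.h.p., $D>\ln k$ if $\beta<2$, $\ 1/\ln k\le D\le\ln k$ if $\beta=2$, and $D<1/\ln k$ if $\beta>2$. If $\beta<2$, then $\hat\beta\to\beta$ and $\hat a/a\to1$ in probability.*

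*Proof.* For $\beta\le2$, the estimation errors and the smallest pilot gap are $o_P(y_1)$, and $k^{1/2}y_1^\beta\to\infty$. Binomial concentration gives $\hat F(y_i)=(1+o_P(1))Cy_i^\beta$ for $i=1,2$. This proves the claims about $D$ for $\beta\le2$. It also gives $\hat\beta-\beta=o_P(1/\ln k)$, and hence $\ln\hat a-\ln a=o_P(1)$.

For $\beta>2$, (F2) gives $\hat F(y_1)=O_P(k^{-1/2}+y_1^\beta)$, so $D$ is polynomially small. ∎

The second tool is successive elimination (Even-Dar et al., 2006), with confidence levels tied to the budget as in Audibert and Bubeck (2009). Start with a set $A$ of designs. At stage $s=0,1,\dots$, simulate each remaining design
$$n_s=\lceil64\cdot4^s\ln(T/4^s)\rceil$$
times. Remove those whose stage mean exceeds the smallest stage mean by more than $2^{-s}$. A stage is run only if $4^s\le T/3$ and it fits in the remaining budget. Write $J_A=\min_{i\in A}J_i$.

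**LEMMA 3** *With probability at least $1-4^S/T$, every stage $s\le S$ that is run has the following properties. The smallest stage mean is within $2^{-s}/4$ of $J_A$. All designs in $A$ with $J_i\le J_A+2^{-s}/2$ survive. All survivors have $J_i\le J_A+\frac32 2^{-s}$.*

*Proof.* These properties follow by induction if every stage mean is within $2^{-s}/4$ of its expectation. A given stage mean violates this with conditional probability at most $2(4^s/T)^2$. If $m_s$ designs are simulated at stage $s$, then $64\sum_sm_s4^s\le T$. The expected number of violations through stage $S$ is therefore at most $4^S/T$. ∎

For $\beta\ge2$, we cap $T$ at $k\ln^2k$, which does not change $c$, and use screens of length
$$n=\lfloor e^{\sqrt{\ln k}}\rfloor\quad(\beta>2),\qquad n=\lfloor k/\ln^8k\rfloor\quad(\beta=2).\tag{4}$$
In both cases $na^2\to0$ and $n=o(T)$. Designs are screened one after another until all are done or only $T/\sqrt{\ln k}$ replications remain. Elimination is then applied to the designs that passed, until one is left.

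**LEMMA 4** *For $\beta\ge2$, the probability that the best design passes but is not selected tends to zero.*

*Proof.* At most $T/n$ designs pass. Suppose the best is among them. Fix $K$ and let $S$ be the first stage with $2^{-S}\le a/K$. Then $4^S/T\to0$. By (F1) and Lemma 3, completing stage $S$ leaves only the best design, except on an event whose limiting probability vanishes as $K\to\infty$. By (F2), the cost of these stages is
$$O_P\Big(\sum_{s\le S}\min\{T/n,\ k2^{-s\beta}\}\,4^s\ln(T/4^s)\Big).$$

If $\beta>2$, each of the $O(\ln k)$ terms is at most $(T/n)^{1-2/\beta}k^{2/\beta}\ln T$. If $\beta=2$, the terms with $4^s\le n/\ln^3k$ sum to $O(T/\ln^2k)$. There are $O(\ln\ln k)$ other terms, each $O(k\ln\ln k)$. In both cases the sum is $o(T/\sqrt{\ln k})$, so the reserved budget suffices. ∎

### 3.3. The Case $\beta>2$

Define
$$\Psi(c)=\lim_{n\to\infty}V_n(c).\tag{5}$$
By (3), $\Psi$ is continuous on $(0,\infty)$, and $\Psi(c)\le c$. For finite $c$, Lemma 1 gives $\limsup P^*\le\Psi(c)$.

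To see that $\Psi(\infty)=1$, let $X_t$ be the sum of the first $t$ outputs. For $L\ge1$, stop when
$$X_t-tJ_*>\sqrt{2t(L+2\ln(t+1))}.$$
Under $Q_0$, a union bound shows that this ever happens with probability at most $e^{-L}$. For gap $y$, the boundary is below $ty/2$ after $O((L+\ln(1+1/y))/y^2)$ steps. From then on, the probability of continuing beyond $t$ is at most $e^{-ty^2/8}$. Since $\beta>2$, the expected cost under $Q_F$ is $O(L)$. Thus, for some constant $K$,
$$1-\Psi(c)\le Ke^{-c/K}.\tag{6}$$

We now attain $\Psi$. Let $(\hat J_i,\hat\sigma_i)$ be the pilot estimates. Estimate $Q_F$ by the average of the laws $N(\hat J_i,\hat\sigma_i^2)^{\otimes n}$. Estimate $Q_0$ by the same average with every $\hat J_i$ replaced by the smallest pilot mean. Solve the stopping problem (2) for these estimates, with cost bound $T/k$, to within $1/k$. Call the resulting screen $\hat\tau$.

Partition the bounded range of $(J,\sigma)$ into $O(k^{1/4})$ squares of side $k^{-1/8}$. The cell frequencies of the true pilot parameters have total absolute error $O_P(k^{-1/8})$. By (F3) and $n=k^{o(1)}$, both estimated laws therefore have total variation error $O_P(k^{-\kappa})$ for some $\kappa>0$. Costs and passing probabilities of all screens are thus estimated to within $o_P(1)$. By (3),
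$$E_{Q_F}\hat\tau\le(1+o_P(1))T/k,\qquad Q_0(\hat\tau=n)\ge V_n(T/k)-o_P(1).$$

Given the pilot, the screening costs are i.i.d. and bounded by $n$. Their sum has variance $O(nT)=o(T^2)$. For every $u<1$, the first $uk$ designs are therefore screened in full w.h.p., so the best design gets its turn w.h.p.

By (F1) and (F3), the first $n$ outputs of the best design have law within $o(1)$ of $Q_0$. Lemma 4 now gives $\liminf P\{CS\}\ge\Psi(c)$, including when $c=\infty$.

### 3.4. The Case $\beta=2$

Here the limit is explicit. Let $G^{-1}$ be the quantile function of $G$, and define
$$\Lambda(u)=\int_0^uG^{-1}(s)^2\,ds,\qquad \Psi(c)=\max\{u\in[0,1]:\Lambda(u)\le c\}.\tag{7}$$
Write $\ell=\ln\ln k$.

*Upper bound.* We adapt a likelihood-ratio argument from multiscale testing (Dümbgen and Spokoiny, 2001). Let $c$ be finite. Fix a screen $\tau$ of the length in (4), a value of $\sigma$, and $\eta\in(0,1)$. Let $p(\sigma)$ be the passing probability at gap zero. The errors below are uniform in $\tau$ and $\sigma$. Put
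$$t(y)=\Big\lfloor\frac{2(1-\eta)\sigma^2\ell}{y^2}\Big\rfloor,\qquad m=\Big\lfloor\frac{(1-\eta)\ln k}{2\ln\ell}\Big\rfloor,\qquad y_*=\frac{\ell}{\sqrt n}.$$
Then $t(y_*)<n$ and $y_*\ell^m\to0$.

Take any $x_0\in[y_*,\ell y_*]$ and set $x_j=x_0\ell^j$. For $0\le j<m$, let $Q^j$ give the outputs mean $J_*+x_j$ at times in $(t(x_{j+1}),t(x_j)]$, and mean $J_*$ at all other times. These windows are disjoint. Hence the likelihood ratios $L_j$ of $Q^j$ against the zero-gap law are independent under that law.

Under $Q^j$, the variable $\ln L_j$ has mean at most $(1-\eta)\ell$ and variance at most $2\ell$. Under the zero-gap law, the truncated variable $L_j1\{L_j\le e^{(1-\eta/2)\ell}\}$ therefore has mean $1-o(1)$. Its second moment is at most $e^{(1-\eta/2)\ell}=o(m)$. It follows that $m^{-1}\sum_jL_j\to1$ in $L^1$, and so
$$m^{-1}\sum_jQ^j(\tau=n)\ge p(\sigma)-o(1).$$

Let $P_{y,\sigma}$ be the law with constant gap $y$. On the first $t(x_j)$ outputs, the Kullback–Leibler divergence between $Q^j$ and $P_{x_j,\sigma}$ is $t(x_{j+1})x_j^2/(2\sigma^2)\le1/\ell$. Hence
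$$m^{-1}\sum_jP_{x_j,\sigma}(\tau>t(x_j))\ge p(\sigma)-o(1).$$
Integrate this against $dx_0/x_0$. Since $f(y)\sim2Cy$, the expected cost given $\sigma$ is at least
$$\int_{y_*}^{y_*\ell^m}t(y)P_{y,\sigma}(\tau>t(y))f(y)\,dy\ \ge\ 4C(1-\eta)\sigma^2\ell\,m\ln\ell\,\big(p(\sigma)-o(1)\big).$$
The right side equals $(1-\eta)^2\sigma^2(T_k/k)(p(\sigma)-o(1))$.

A screen of cost at most $T/k$ thus satisfies $\int\sigma^2p\,dG\le c/(1-\eta)^2+o(1)$. Since $0\le p\le1$, we also have $\int\sigma^2p\,dG\ge\Lambda(\int p\,dG)$. Lemma 1 and $\eta\downarrow0$ give $\limsup P^*\le\Psi(c)$.

*Attainment.* As a second pilot, run elimination on $\lceil k/\ln^4k\rceil$ designs, through the first stage with $2^{-s}\le n^{-1/2}$. Their smallest gap is $o_P(n^{-1/2})$. By (F2) and Lemma 3, the cost is $O_P(k/\ln^2k)$. Let $\hat J$ be the smallest mean at the last stage, minus $1/(2\sqrt n)$. W.h.p.,
$$J_*-n^{-1/2}\le\hat J\le J_*.$$

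Next compute a sample variance $\hat\sigma_i^2$ for each remaining design from $\lceil\ln k\rceil$ replications, at total cost $o(T)$. Screen the designs *in increasing order of $\hat\sigma_i$*. Stop design $i$ at time $n$, or earlier if
$$X_t-t\hat J>\hat\sigma_iz\sqrt t,\qquad z=\sqrt{2\ell}+\ell^{1/4}.\tag{8}$$

For a standard normal random walk $Z_t$, Darling and Erdős (1956) give $\max_{t\le n}Z_t/\sqrt t=\sqrt{2\ln\ln n}+o_P(1)$. For the best design, the drift on the left of (8) is w.h.p. at most $2\sqrt t$ for all $t\le n$. Also $\hat\sigma_i/\sigma_i=1+O_P((\ln k)^{-1/2})$. So w.h.p. the best design would pass its screen.

To bound the cost, let $\xi$ be standard normal. Given $\Delta_i$, $\sigma_i$ and $\hat\sigma_i$,
$$E\tau_i\le1+\sum_{t\ge1}P(\Delta_i\sqrt t\le\hat\sigma_iz-\sigma_i\xi)\le1+\frac{\hat\sigma_i^2z^2+1}{\Delta_i^2}.$$
Use this for $\Delta_i>n^{-1/2}$, and use $\tau_i\le n$ otherwise. We have $nF(n^{-1/2})=O(1)$ and $\int_{n^{-1/2}}^\infty y^{-2}dF\sim C\ln k$. Hence
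$$E[\tau_i\mid\sigma_i,\hat\sigma_i]\le\big((1+o(1))\hat\sigma_i^2+o(1)\big)T_k/k.$$

Since $k^{-1}\sum_i|\hat\sigma_i^2-\sigma_i^2|\to0$ in probability, the $uk$ smallest sample variances sum to $k(\Lambda(u)+o_P(1))$. Given all the variances and their estimates, the costs are independent and bounded by $n=o(T_k)$. By Chebyshev's inequality, the first $uk$ designs are screened in full w.h.p. whenever $u<1$ and $\Lambda(u)<c$.

Normal sample variances are independent of the means, so the best design has a uniformly distributed position in the order. Lemma 4 gives $\liminf P\{CS\}\ge\Psi(c)$.

### 3.5. The Case $\beta<2$

Now nearly all the budget goes to a bounded number of designs. We compare both our procedure and an arbitrary competitor with the same small Bayesian problem.

Fix $\varepsilon\in(0,1/4)$ and an integer $j$ such that
$$1/j\le\beta\le2-1/j,\qquad Ta^2\ge1/j.\tag{9}$$
We will choose large constants $W$, then $R\ge W$, then $B$, depending only on $\varepsilon$ and $j$. With $\Phi$ the standard normal distribution function, put
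$$\lambda(x)=\beta x^{\beta-1}1\{x>0\},\qquad\rho=R/\ln R,\qquad q(x)=\Phi((R-x)/\rho).$$

*The contest.* An unobserved shift $w$ is uniform on $[-W,W]$. Given $w$, the means $x_i$ of the *finalists* form a Poisson process with intensity $\lambda(x-w)q(x)$, listed in random order. The player is told their number and their standard deviations, which are independent draws from $G$. The player takes $B$ observations adaptively, an observation of finalist $i$ being $N(x_i,\sigma_i^2/h)$. The player wins by naming the finalist with the smallest mean.

Let $\psi(h)$ be the optimal winning probability. Backward induction gives an optimal policy for each vector of standard deviations, and that policy does not depend on $G$. The function $\psi$ is nondecreasing, because the player can add noise. Since $B$ is fixed, changing $h$ or the standard deviations by factors $1+o(1)$ changes the winning probability of every policy by $o(1)$. Set
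$$h=(1-2\varepsilon)Ta^2/B.$$

*Attainment.* We work under any $F_v$ with $|v|\le a\ln k$, and rename its endpoint $J_*$. Its gap density is $(1+o(1))f$ on $(0,r/2)$, so (F1), (F2) and Lemma 2 hold uniformly in $v$. Condition on pilot outcomes with $\hat\beta\to\beta$ and $\hat a/a\to1$.

**(A) Locate the endpoint roughly.** Let $S$ be the last stage with $2^{-S}\ge\sqrt W\hat a$. Run elimination through stage $S$ on all non-pilot designs. Let $J_0$ be the smallest mean at stage $S$, plus $U\hat a$, where $U$ is an independent uniform variable on $[-W,W]$. Put $w=(J_*-J_0)/\hat a$.

Outside an event of probability at most
$$\exp(-(\sqrt W/4)^\beta)+\varepsilon/2+j/W+o(1),$$
the smallest gap is at most $\sqrt Wa/4$, (F2) holds with $K=2/\varepsilon$, and the conclusions of Lemma 3 hold. Stage $s\ge1$ then involves at most $(2/\varepsilon)kF(4\cdot2^{-s})$ designs.

Any fixed number of initial stages costs $O(k\ln T)=o(T)$. For the later ones use $F(y)\le2Cy^\beta$. With $u_s=2^{-s}/a$, the fraction of the budget spent is at most
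$$\frac{K_0}{\varepsilon}\sum_{s\le S}u_s^\beta\,\frac{\ln(Ta^2u_s^2)}{Ta^2u_s^2}+o(1),$$
where $K_0$ is an absolute constant. The $u_s$ form a geometric sequence with smallest term at least $(1-o(1))\sqrt W$. The sum therefore tends to zero as $W\to\infty$, uniformly under (9).

On the same event, $|w+U|\le\sqrt W$. Given everything except $U$, the law of $w$ is thus within total variation $1/(2\sqrt W)$ of the uniform law on $[-W,W]$. Choose $W$ so that, outside probability $\varepsilon+o(1)$, the cost so far is at most $\varepsilon T$ and $w$ agrees with a uniform variable independent of all design parameters. We use that variable from now on.

**(B) Choose finalists.** The *candidates* are the survivors of the last stage with $2^{-s}\ge4R\hat a$. On the event above, they include all non-pilot designs with gap at most $2R\hat a$, and none with gap above $13R\hat a$. Their number is therefore bounded in probability.

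For each candidate, compute $\hat\sigma_i$ from $\lceil\sqrt k\rceil$ replications. Then take $\lceil\hat\sigma_i^2/(\rho\hat a)^2\rceil$ more, and keep the design as a finalist if their mean is at most $J_0+R\hat a$. With $x_i=(J_i-J_0)/\hat a$, this happens with probability $q(x_i)+o_P(1)$.

Couple this with an ideal experiment that marks *every* non-pilot design independently with probability $q(x_i)$. Three things can go wrong.

- Step (B) costs more than $\varepsilon T$. By Markov's inequality, this has limiting probability at most $j(13R)^\beta/(\varepsilon\rho^2)$.
- A non-candidate is marked. This has limiting probability at most $\int_{2R}^\infty\lambda(x)q(x-W)\,dx$.
- The best design is unmarked. This has limiting probability at most $E[1-q(W+\Gamma_1^{1/\beta})]$.

All three bounds vanish as $R\to\infty$, uniformly under (9). Choose $R$ so that their sum is at most $\varepsilon$, and also so that
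$$\sup_{|w|\le W}\int\big(\sqrt{\lambda(x-w)}-\sqrt{\lambda(x)}\big)^2(1-q(x))\,dx\le\varepsilon^2/4.\tag{10}$$
This is possible because $q\to1$ uniformly on bounded sets, while the squared difference is $O(W^2x^{\beta-3})$ for $x\ge2W$. That tail is integrable precisely because $\beta<2$.

Finally, choose $B$ so that the contest has more than $\varepsilon B$ finalists with probability at most $\varepsilon$.

**(C) Play the contest.** Use batches of $b=\lfloor(1-2\varepsilon)T/B\rfloor$ replications. An observation is a batch mean minus $J_0$, divided by $\hat a$. Follow the optimal contest policy for index $\hat\beta$, standard deviations $\hat\sigma_i$, and precision parameter $b\hat a^2=(1+o(1))h$.

Given $w$, the marked $x_i$ form a binomial point process. Its intensity converges in $L^1$ to $\lambda(x-w)q(x)$, by (A2), dominated convergence and the normal tail of $q$. The process therefore converges in total variation to the Poisson process of the contest. Replacing $\beta$ by $\hat\beta$ changes that law by $o(1)$ in total variation. Collecting the errors,
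$$\inf_vP_{F_v}\{CS\}\ge\psi(h)-2\varepsilon-o(1).\tag{11}$$

*Upper bound.* Take any procedure for $k$ designs. Apply it to $k'=\lceil k/(1-4\varepsilon)\rceil$ designs by ignoring the extra ones. This loses at most $4\varepsilon+o(1)$ in $P\{CS\}$. Write $a'=a_{k'}$. Since $\beta<2$, we have $a'^2\le(1-4\varepsilon)a^2$.

Let $J_*$ again denote the unshifted endpoint. Draw $w$ uniformly on $[-W,W]$, and draw the designs from $F_{wa'}$. Mark each with probability $q(x_i)$, where $x_i=(J_i-J_*)/a'$. As above, the marked designs converge in total variation to the finalists of the contest. The best design is unmarked with probability at most $\varepsilon+o(1)$.

Given $w$ and the marks, the unmarked designs are i.i.d. Replace their law by the one for $w=0$. To bound the effect, put $\lambda_k(x)=k'a'f(a'x)$. Squared Hellinger distance is subadditive over products, and normalizing the densities multiplies Hellinger distance by at most $2+o(1)$. The total variation error is therefore at most
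$$(2+o(1))\Big[\int_{x\le r/a'}\big(\sqrt{\lambda_k(x-w)}-\sqrt{\lambda_k(x)}\big)^2(1-q(x))\,dx\Big]^{1/2}.$$
By (A2), $\lambda_k\to\lambda$ pointwise. The integrand is $O(\lambda(x-w)+\lambda(x))$ below $2W$ and $O(W^2x^{\beta-3})$ above it. Dominated convergence and (10) bound the error by $\varepsilon+o(1)$.

After this replacement, a contest player can generate the unmarked designs internally and run the procedure. Each contest observation serves as the mean of a block of $b'=\lceil T/((1-\varepsilon)B)\rceil$ replications. Knowing $\sigma_i$, the player can generate the block from its mean, because that conditional law does not involve $J_i$.

With $m$ finalists, at most $T/b'+m$ blocks are needed. This exceeds $B$ with probability at most $\varepsilon$. The precision parameter required is $b'a'^2$, which is at most $h$ for large $k$. An infimum over $v$ is at most an average over $w$, so
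$$P^\sharp(k,T)\le\psi(h)+7\varepsilon+o(1).\tag{12}$$
Neither (11) nor (12) requires $Ta^2$ to be bounded above.

*The limit.* Suppose $Ta^2\to c\in(0,\infty)$. By (11) and (12), all limit points of $P^\sharp$ lie in an interval of length $9\varepsilon$ determined by $\beta$, $G$, $c$ and $\varepsilon$. Since $\varepsilon$ is arbitrary, the limit
$$\Psi(c)=\lim P^\sharp(k,T)\tag{13}$$
exists and depends on $F$ only through $\beta$.

This function is nondecreasing. Ignoring a fraction $1-\theta$ of the designs gives $\Psi(\theta^{2/\beta}c)\ge\Psi(c)-(1-\theta)$, so it is continuous. Lemma 1(a) with $n=T+1$ gives $\Psi(0+)=0$. When $h\to\infty$, observing each finalist once wins the contest with probability at least $1-2\varepsilon-o(1)$. Hence $\Psi(\infty)=1$.

It remains to choose $j$ from the data. Take the least integer $j\ge2$ with $2/j\le\hat\beta\le2-2/j$ and $T\hat a^2\ge2/j$. W.h.p. this integer is bounded and satisfies (9). The procedure then loses at most $9\varepsilon+o(1)$ relative to $P^\sharp$.

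### 3.6. The Allocation Theorem

If $T/T_k\to0$, the benchmarks tend to zero, by monotonicity in $T$ and $\Psi(0+)=0$. Otherwise the pilot costs $o(T)$ and identifies the correct case w.h.p. Running Section 3.5 with $\varepsilon/9$ in place of $\varepsilon$, we have proved the following.

**THEOREM 1** *For every $\varepsilon\in(0,1)$ there is a procedure, with inputs $k$, $T$ and $\varepsilon$ only, such that the following holds for every $J_*$, $F$ and $G$ satisfying (A1) and (A2). Let $T_k$ be given by (1). Let $\Psi$ be given by (5), (7) or (13), according as $\beta>2$, $\beta=2$ or $\beta<2$. Then $\Psi$ is continuous and nondecreasing, with $\Psi(0)=0$ and $\Psi(\infty)=1$. As $k\to\infty$, uniformly in $T$:*

(1) *If $\beta\ge2$, then*
$$P\{CS\}=P^*(k,T)-o(1)=\Psi(T/T_k)+o(1).$$

(2) *If $\beta<2$, then $P^\sharp(k,T)=\Psi(T/T_k)+o(1)$, and*
$$\inf_{|v|\le a_k\ln k}P_{F_v}\{CS\}\ge P^\sharp(k,T)-\varepsilon-o(1).$$

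*Remark 1.* For $\beta=2$ and a common variance $\sigma^2$,
$$P^*(k,T)=\min\Big\{1,\ \frac{T}{2C\sigma^2k\ln k\ln\ln k}\Big\}+o(1).$$
With unequal variances and a short budget, (7) says that the noisiest designs should be abandoned first.

*Remark 2.* Let $\beta<2$, and suppose also that $\sqrt f$ is absolutely continuous on $[r/2,\infty)$ with square-integrable derivative. Then the proof of (12) works with ordinary translates of $F$ in place of $F_v$, because the additional squared Hellinger term is $O(ka^2)\to0$. For such $F$, no translation-invariant procedure exceeds $\Psi$ in the limit, even at $F$ itself. This class includes sequential OCBA.

*Remark 3.* By (6), the exponential convergence associated with ordinal optimization persists in the many-design limit when $\beta>2$. It fails when $\beta<2$. If the two best means differ by at most $\sigma_0/\sqrt T$, exchanging them changes the law of the data by at most $1/2$ in total variation. The conditional error probability on this event is therefore at least $1/4$. By (F1), there is a $\kappa>0$ with $1-\Psi(c)\ge\kappa/\sqrt c$ for all $c\ge1$.

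The procedure is summarized below. If a step is undefined or would exceed the budget, it stops and selects arbitrarily.

**A Sequential Algorithm for Many Designs**

**Step 0.** Run the pilot and compute $D$. If $D>\ln k$, go to Step 3.

**Step 1.** Cap $T$ at $k\ln^2k$. If $D<1/\ln k$, compute the screen $\hat\tau$ of Section 3.3. Otherwise obtain $\hat J$, sort the designs by sample variance, and use the screen (8).

**Step 2.** Screen designs in turn, holding back $T/\sqrt{\ln k}$ replications. Apply elimination to those that pass. Select the last survivor and stop.

**Step 3.** Compute $\hat\beta$, $\hat a$ and $j$. Carry out (A), (B) and (C) of Section 3.5, and select the design named by the contest policy.

## 4. Comparison with Other Allocation Procedures

We compare the budgets needed to reach a fixed level $p\in(0,1)$ of $P\{CS\}$. With $\varepsilon<1-p$, the procedure of Theorem 1 needs a budget of order $T_k$. No procedure needs a smaller order, by Theorem 1 for $\beta\ge2$ and by Lemma 1(a) for $\beta<2$. Both rules below select the smallest sample mean. Write $b$ for the best design and $\delta_i=J_i-J_b$.

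*Equal Allocation*

Let $N=T/k$. If $Na^2\to0$, Lemma 1(a) gives $P\{CS\}\to0$.

Conversely, by (F1) and (F2), the design of rank $m$ has $\delta_i\ge\kappa am^{1/\beta}$ for all $m\ge2$, with probability close to one when $\kappa$ is small. The conditional error probability is at most $\sum_{i\ne b}e^{-N\delta_i^2/4}$, which then vanishes if $Na^2\to\infty$. The required budget thus has order $k^{1+2/\beta}$.

*The OCBA Ratios with the True Parameters*

The static rule of Chen et al. (2000), with sample sizes treated as real numbers, is
$$N_i=L\frac{\sigma_i^2}{\delta_i^2}\quad(i\ne b),\qquad N_b=\sigma_b\Big(\sum_{i\ne b}\frac{N_i^2}{\sigma_i^2}\Big)^{1/2}.$$
The budget constraint implies $L\le T/H$, where $H=\sum_{i\ne b}\sigma_i^2/\delta_i^2$.

Suppose $L\le\ln k$. The sample mean of design $i\ne b$ is $J_b+\delta_i(1+\xi_i/\sqrt L)$, with independent standard normal $\xi_i$. W.h.p., at least $k/3$ designs have $\delta_i\ge\delta_0$, for a fixed $\delta_0>0$, and one of these has $\xi_i\le-1.3\sqrt{\ln k}$. Its sample mean is at most $J_b-0.3\,\delta_0\sqrt{(\ln k)/L}$. The sample mean of the best design has variance $\sigma_b^2/N_b\le\sigma_b\sigma_i/N_i=O(1/L)$. Hence $P\{CS\}\to0$.

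It remains to bound $H$ from below in probability. It is at least of order $k$, because the gaps are bounded, and at least of order $a^{-2}$, by (F1). For $\beta=2$ it is at least of order $k\ln k$. Indeed, $\sum_i\Delta_i^{-2}1\{\Delta_i>k^{-1/4}\}$ has mean of that order and variance $O(k^{3/2})$.

We have established the following.

**THEOREM 2** *Under (A1) and (A2), the budgets needed for $P\{CS\}\ge p$, with $p\in(0,1)$ fixed, have the following orders as $k\to\infty$.*

| Procedure | $\beta<2$ | $\beta=2$ | $\beta>2$ |
|---|---|---|---|
| Theorem 1 with $\varepsilon<1-p$ (optimal order) | $k^{2/\beta}$ | $k\ln k\ln\ln k$ | $k$ |
| Static OCBA with true parameters (lower bound) | $k^{2/\beta}\ln k$ | $k\ln^2k$ | $k\ln k$ |
| Equal allocation | $k^{1+2/\beta}$ | $k^2$ | $k^{1+2/\beta}$ |

For the neutral curve, the best possible speedup over equal allocation is therefore linear in the number of designs. The middle row concerns the static formula and makes no claim about sequential OCBA. It is consistent with the numerical finding of Chen et al. (2006) that dynamic allocation can outperform a perfectly informed static one.

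## 5. Conclusions

For many normal designs drawn under (A1) and (A2), the optimal probability of correct selection has a limit that one procedure approaches without knowing the performance curve or the variances. For $\beta\ge2$, knowledge of the two distributions is asymptotically worth nothing, and the allocation problem reduces to a stopping problem for a single design. For $\beta<2$, the problem reduces to a contest among boundedly many finalists. There the guarantee is within $\varepsilon$ of the local minimax value, and we do not claim that this value equals $P^*$.

The results are asymptotic and have not been tested numerically. The error bounds decay very slowly at $\beta=2$, and the contest can be large, although its size does not grow with $k$. Practical finite-$k$ versions, and models in which the variance depends on the mean, remain open.
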